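# An Elementary Approach to Sensitivity Analysis of Variational Inequalities with Second Order Regular Constraints

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Shapiro's sensitivity theorem for parameterized variational inequalities over a set $K=G^{-1}(Q)\subset\mathbb R^n$. The assumptions are the original ones: $G$ is twice continuously differentiable, $Q$ is closed, convex and second order regular, Robinson's constraint qualification holds, and the operator is locally Lipschitz and directionally differentiable. The theorem places the contingent derivative of the solution multifunction in the solution set of a linearized problem with a curvature term. We derive it from one error bound and one passage to the limit, without duality, derivatives of metric projections, or Attouch's theorem. The same limit gives Shapiro's characterization of quadratic growth of the localized regularized gap function, for large regularization constants.

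*Key words:* variational inequalities; contingent derivatives; second order regularity; error bounds; gap functions; locally upper Lipschitz continuity

*MSC subject classification:* Primary: 90C31

**1. Introduction.** The subject of this paper is the dependence on a parameter $u$ of the set $\mathcal S(u)$ of solutions $x$ of the variational inequality

$$F(x,u)\in N_K(x). \tag{1.1}$$

Here $u$ ranges over a normed space $U$, the set $K\subset\mathbb R^n$ is closed, and $N_K(x)$ is the polar of the contingent cone $T_K(x)$, with $N_K(x)=\varnothing$ for $x\notin K$. We fix $x_0\in\mathcal S(u_0)$ and assume throughout that $F:\mathbb R^n\times U\to\mathbb R^n$ is locally Lipschitz and directionally differentiable at $(x_0,u_0)$.

For polyhedral $K$ the sensitivity theory of (1.1) goes back to Robinson [12]. Shapiro [15] treated sets $K=G^{-1}(Q)$, with $G$ of class $C^2$ and $Q$ closed, convex and second order regular, under Robinson's constraint qualification. His main sensitivity result [15, Theorem 4.2] is the inclusion

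$$D\mathcal S(u_0|x_0)(p)\subset\{d:\ 0\in-2F'((x_0,u_0),(d,p))+\partial\phi(d)\}, \tag{1.2}$$

where $\phi$ is the curvature term defined in (2.6) below. If the right-hand side is $\{0\}$ for $p=0$, then $\mathcal S$ is locally upper Lipschitz [15, Theorem 4.3]. His other main result [15, Theorem 3.1] identifies this condition with quadratic growth of a regularized gap function, when the regularization constant is large. We prove these three statements under their original assumptions.

The proof of (1.2) in [15] needs a dual formula for $\phi$, Lipschitz continuity of the metric projection onto $K$, and the directional derivative of that projection. The derivative comes from the perturbation theory of Bonnans and Shapiro [2, §4.7.3]. The gap function theorem has a separate proof, based on [2, Theorem 4.133 and Proposition 3.105].

A later route is that of Mohammadi et al. [10], who compute the contingent derivative of $N_K$ exactly, under weaker assumptions. They develop a calculus of parabolic regularity to show that the indicator function of $K$ is twice epi-differentiable. The step from there to $N_K$ is made by the theory built on Attouch's theorem; see Rockafellar and Wets [13, Theorem 13.40], and Ding et al. [4] for a recent use of it.

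Closest to our argument is the work of Christof and Wachsmuth [3, Theorem 2.13]. They avoid Attouch's theorem by passing to the limit directly in a variational inequality, and we use the same device. In their theorem, however, twice epi-differentiability is a hypothesis and the inequality is given in global form. To reach (1.2) in that way, one must still supply the geometry of $K$ and identify the epi-derivative with $\phi$.

Our simplification has two parts. First, we obtain everything needed about $K$ and $\phi$ from two short consequences of an error bound. No formula for $N_K$, $T_K$ or $\phi$ in terms of $G$ and $Q$ is required, and no Lagrange multipliers enter. Second, we pass to the limit along approximate solutions, so the gap function needs no separate theory. The preliminary facts are known in substance. We indicate their origins, and we prove all of them.

Section 2 contains these preliminaries, and §3 completes the proof of (1.2). In §4 we treat the gap function. Section 5 is a supplement, in which the same tools give the two theorems of [15] on parameter dependent constraints.

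Our notation follows [15]. We put $F(x):=F(x,u_0)$ and $y_0:=F(x_0)$. The symbols $B(x,r)$, $I_S$ and $\sigma(\cdot,S)$ denote a closed Euclidean ball, the indicator function of $S$ and the support function of $S$. By $t_k\downarrow0$ we mean $t_k>0$ and $t_k\to0$. The *contingent derivative* $D\mathcal S(u_0|x_0)(p)$ consists of those $d$ for which $x_0+t_kd_k\in\mathcal S(u_0+t_kp_k)$ for some $t_k\downarrow0$, $d_k\to d$, $p_k\to p$. Since $F$ is locally Lipschitz, for any $t_k\downarrow0$, $d_k\to d$, $p_k\to p$ we have

$$\frac{F(x_0+t_kd_k,u_0+t_kp_k)-y_0}{t_k}\to F'((x_0,u_0),(d,p)). \tag{1.3}$$

We use two textbook facts of convex analysis. The distance to a closed convex set is differentiable outside the set, and its gradient is a unit normal at the nearest point. Adding a differentiable convex function to a convex function translates the subdifferential by the gradient.

**2. Preliminary results.** In §§2–4 we let $K=G^{-1}(Q)$ and $z_0:=G(x_0)$, and we assume the following.

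(A1) $G:\mathbb R^n\to\mathbb R^m$ is of class $C^2$. We write $A:=DG(x_0)$.

(A2) $Q$ is a closed convex set which is second order regular at $z_0$.

(A3) $A\mathbb R^n+T_Q(z_0)=\mathbb R^m$ (Robinson's constraint qualification).

DEFINITION 2.1 (see [2]). The second order tangent set to $S$ at $x\in S$ in the direction $d$ is

$$T^2_S(x,d):=\{w:\ \operatorname{dist}(x+td+\tfrac12t^2w,S)=o(t^2)\text{ as }t\downarrow0\}.$$

The set $S$ is *second order regular* at $x$ if $\operatorname{dist}(w_k,T^2_S(x,d))\to0$ whenever $x+t_kd+\frac12t_k^2w_k\in S$, $t_k\downarrow0$ and $t_kw_k\to0$.

We start with the error bound of Robinson [11], proved by the variational argument of Ioffe [7].

LEMMA 2.1. *There are $c>0$ and a ball $W=B(x_0,r)$, $r>0$, such that*

$$\operatorname{dist}(x,K)\le c\operatorname{dist}(G(x),Q),\qquad\forall\,x\in W. \tag{2.1}$$

PROOF. Let $f(x):=\operatorname{dist}(G(x),Q)$. For $x\notin K$ we have $\nabla f(x)=DG(x)^*\nu$, where $\nu$ is a unit normal to $Q$ at the point nearest to $G(x)$. There are $c>0$ and a neighborhood $N$ of $x_0$ such that $c\|\nabla f\|>1$ on $N\setminus K$. Otherwise a limit of such normals would be a unit vector $\nu\in N_Q(z_0)$ with $A^*\nu=0$, which (A3) excludes.

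Given $x$, let $x'$ minimize the coercive function $cf(\cdot)+\|\cdot-x\|$. Then $\|x'-x\|\le cf(x)$, so $x'\in N$ if $x$ is close to $x_0$. If $x'\notin K$, minimality would give $c\|\nabla f(x')\|\le1$. Hence $x'\in K$, and (2.1) follows. □

The first consequence is that chords of $K$ stay close to $K$. This is a form of weak convexity (cf. Vial [16]), and (2.3) expresses the prox-regularity of $K$ observed in Shapiro [14].

LEMMA 2.2. *There is $\alpha\ge0$ such that for all $x,x'\in K\cap W$, $s\in[0,1]$ and $y\in N_K(x)$,*

$$\operatorname{dist}((1-s)x+sx',K)\le\alpha s(1-s)\|x'-x\|^2, \tag{2.2}$$

$$\langle y,x'-x\rangle\le\alpha\|y\|\,\|x'-x\|^2. \tag{2.3}$$

PROOF. Let $L$ be a Lipschitz constant of $DG$ on $W$, and put $x_s:=(1-s)x+sx'$. Expanding $G$ at $x_s$ shows that $G(x_s)$ is within $\frac12Ls(1-s)\|x'-x\|^2$ of the point $(1-s)G(x)+sG(x')\in Q$. Thus (2.1) gives (2.2) with $\alpha:=cL/2$.

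Let $\hat x_s$ be a point of $K$ nearest to $x_s$. By (2.2), as $s\downarrow0$ the vectors $(\hat x_s-x)/s$ have a cluster point $h\in T_K(x)$ with $\|x'-x-h\|\le\alpha\|x'-x\|^2$. Since $\langle y,h\rangle\le0$, we obtain (2.3). □

The second consequence is known from [2, Proposition 3.88]. We prove it by a distance estimate, whose analogue for outer second order tangent sets appears in Gfrerer et al. [6, Proposition 5].

LEMMA 2.3. *The set $K$ is second order regular at $x_0$.*

PROOF. Fix $d$, and consider a sequence with

$$x_0+t_kd+\tfrac12t_k^2w_k\in K,\qquad t_k\downarrow0,\qquad t_kw_k\to0. \tag{2.4}$$

Put $M(w):=Aw+D^2G(x_0)(d,d)$ and $e(w):=\operatorname{dist}(M(w),T^2_Q(z_0,Ad))$. By Taylor's formula,

$$G(x_0+td+\tfrac12t^2w)=z_0+tAd+\tfrac12t^2M(w)+o(t^2)\quad\text{as }t\downarrow0,\ tw\to0.$$

By (A2), it follows that $e(w_k)\to0$ along *every* sequence satisfying (2.4). In particular, $e$ is finite and continuous. For fixed $w$, the same expansion and (2.1) give

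$$\limsup_{t\downarrow0}\frac{\operatorname{dist}(x_0+td+\frac12t^2w,K)}{\frac12t^2}\le c\,e(w). \tag{2.5}$$

Write a point of $K$ nearest to $x_0+t_kd+\frac12t_k^2w$ as $x_0+t_kd+\frac12t_k^2w'_k$. By (2.5), the sequence $w'_k$ is bounded and has a cluster point $w'$ with $\|w'-w\|\le c\,e(w)$. This sequence also satisfies (2.4), so $e(w')=0$. Applying (2.5) to $w'$ shows that $w'\in T^2_K(x_0,d)$.

Thus $\operatorname{dist}(w,T^2_K(x_0,d))\le c\,e(w)$ for every $w$. Taking $w=w_k$ finishes the proof. □

The *critical cone* is $C(x_0):=\{h\in T_K(x_0):\langle y_0,h\rangle=0\}$, and the *sigma term* of [15] is

$$\phi(h):=\begin{cases}-\sigma(y_0,T^2_K(x_0,h)),&h\in C(x_0),\\+\infty,&\text{otherwise.}\end{cases} \tag{2.6}$$

We compare it with the quotients

$$\phi_t(h):=-2t^{-1}\langle y_0,h\rangle+I_K(x_0+th),\qquad t>0. \tag{2.7}$$

Put $\rho:=2\alpha\|y_0\|$. Since $y_0\in N_K(x_0)$, inequality (2.3) gives

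$$\phi_t(h)\ge-\rho\|h\|^2\quad\text{if }x_0+th\in W. \tag{2.8}$$

Parts (i) and (ii) below say that $\phi_t$ epi-converges to $\phi$ (cf. [10, §3]). Part (iii) adapts the usual argument for convex functions (cf. [3, Lemma 2.11]).

PROPOSITION 2.1. *Let $t_k\downarrow0$.*

(i) *If $h_k\to h$, then $\phi(h)\le\liminf_k\phi_{t_k}(h_k)$.*

(ii) *If $\phi(h)<a\in\mathbb R$, then there are $h_k\to h$ with $\phi_{t_k}(h_k)<a$ for all large $k$.*

(iii) *The function $\phi+\rho\|\cdot\|^2$ is nonnegative and convex, and it vanishes at $0$.*

PROOF. (i) We may assume that $x_0+t_kh_k\in K$ for all $k$. Then $h\in T_K(x_0)$, so $\langle y_0,h\rangle\le0$. If this inequality is strict, then $\phi_{t_k}(h_k)\to+\infty$. Otherwise $h\in C(x_0)$, and with $w_k:=2(h_k-h)/t_k$ we have

$$\phi_{t_k}(h_k)=-\langle y_0,w_k\rangle\ge\phi(h)-\|y_0\|\operatorname{dist}(w_k,T^2_K(x_0,h)).$$

The last term tends to zero by Lemma 2.3.

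(ii) Here $h\in C(x_0)$, and $-\langle y_0,w\rangle<a$ for some $w\in T^2_K(x_0,h)$. Choose $w_k\to w$ with $x_0+t_kh+\frac12t_k^2w_k\in K$, and take $h_k:=h+\frac12t_kw_k$.

(iii) Nonnegativity follows from (ii) and (2.8), and $\phi(0)\le0$ follows from (i). Let $\phi(h)<a$, $\phi(h')<a'$ and $s\in[0,1]$, and take $h_k,h'_k$ from (ii). For large $k$, (2.2) gives $h''_k$ with $x_0+t_kh''_k\in K$ and

$$\|h''_k-(1-s)h_k-sh'_k\|\le\alpha t_ks(1-s)\|h_k-h'_k\|^2.$$

By (i) and (2.7),

$$\phi((1-s)h+sh')\le\liminf_k\phi_{t_k}(h''_k)\le(1-s)a+sa'+\rho s(1-s)\|h-h'\|^2.$$

Letting $a\downarrow\phi(h)$ and $a'\downarrow\phi(h')$, we obtain the convexity inequality for $\phi+\rho\|\cdot\|^2$. □

As in [15], we define $\partial\phi(d):=\partial(\phi+\kappa\|\cdot\|^2)(d)-2\kappa d$, where $\kappa$ is any constant making $\phi+\kappa\|\cdot\|^2$ convex. The choice of $\kappa$ does not affect this set. Written out, for any $\kappa\ge\rho$ the inclusion $2v\in\partial\phi(d)$ means that

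$$\phi(d)+2\langle v,h-d\rangle-\kappa\|h-d\|^2\le\phi(h),\qquad\forall\,h\in\mathbb R^n. \tag{2.9}$$

Taking $h=0$ shows that (2.9) forces $\phi(d)$ to be finite. By (iii), $0\in\partial\phi(0)$.

**3. Continuity and differentiability of solutions.** Fix $\kappa>\rho$ and a neighborhood $V\subset W$ of $x_0$. We measure the failure of the inclusion $y\in N_K(x)$ by

$$g(x,y):=\sup_{x'\in K\cap V}\{\langle y,x'-x\rangle-\tfrac12\kappa\|x'-x\|^2\}. \tag{3.1}$$

For $x\in K\cap V$ we have $g(x,y)\ge0$. By (2.3), equality holds if $y\in N_K(x)$ and $2\alpha\|y\|\le\kappa$. For $x_0+td\in K$, the substitution $x'=x_0+th$ gives

$$\frac{g(x_0+td,y_0+tv)}{\frac12t^2}=\sup_{h:\ x_0+th\in K\cap V}\{\phi_t(d)-\phi_t(h)+2\langle v,h-d\rangle-\kappa\|h-d\|^2\}. \tag{3.2}$$

Both main theorems come from comparing (3.2) with (2.9).

PROPOSITION 3.1. *Let $t_k\downarrow0$, $d_k\to d$ and $v_k\to v$. Put $x_k:=x_0+t_kd_k$ and $y_k:=y_0+t_kv_k$. If $x_k\in K$ and $g(x_k,y_k)=o(t_k^2)$, then $2v\in\partial\phi(d)$. In particular, this conclusion holds if $y_k\in N_K(x_k)$ for all $k$.*

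PROOF. Let $\phi(h)<a$, and take $h_k\to h$ from Proposition 2.1(ii). For large $k$ the vector $h_k$ is admissible in (3.2), and hence

$$\phi_{t_k}(d_k)+2\langle v_k,h_k-d_k\rangle-\kappa\|h_k-d_k\|^2\le a+o(1).$$

Pass to the limit using Proposition 2.1(i), and let $a\downarrow\phi(h)$. This gives (2.9), which is trivial when $\phi(h)=+\infty$.

If $y_k\in N_K(x_k)$, then $g(x_k,y_k)=0$ for large $k$, because $2\alpha\|y_k\|\to\rho<\kappa$. □

THEOREM 3.1 (Shapiro [15, Theorem 4.2]). *Under* (A1)–(A3), *the inclusion* (1.2) *holds for every $p\in U$.*

PROOF. Let $x_k=x_0+t_kd_k\in\mathcal S(u_0+t_kp_k)$, with $t_k\downarrow0$, $d_k\to d$ and $p_k\to p$. Apply Proposition 3.1 to $y_k:=F(x_k,u_0+t_kp_k)\in N_K(x_k)$. By (1.3), the corresponding limit is $v=F'((x_0,u_0),(d,p))$. □

The multifunction $\mathcal S$ is *locally upper Lipschitz* at $u_0$ for $x_0$ if there is $\ell$ such that $\|x-x_0\|\le\ell\|u-u_0\|$ whenever $x\in\mathcal S(u)$ and $(x,u)$ is near $(x_0,u_0)$. We keep the labels of [15] for the following conditions.

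(C2) No $d\ne0$ satisfies $2F'(x_0,d)\in\partial\phi(d)$.

(C3) No $d\ne0$ satisfies $\langle d,F'(x_0,d)\rangle=\phi(d)$.

The normalization in the next proof is standard; see King and Rockafellar [8] and Levy and Rockafellar [9] for the general theory.

THEOREM 3.2 (Shapiro [15, Theorems 4.3 and 3.2]). *Under* (A1)–(A3), *each of the conditions* (C2) *and* (C3) *implies that $\mathcal S$ is locally upper Lipschitz at $u_0$ for $x_0$. In particular, $x_0$ is then isolated in $\mathcal S(u_0)$.*

PROOF. If the conclusion fails, there are $x_k\in\mathcal S(u_k)$ such that, after passing to a subsequence,

$$t_k:=\|x_k-x_0\|\downarrow0,\qquad\|u_k-u_0\|=o(t_k),\qquad(x_k-x_0)/t_k\to d\ne0. \tag{3.3}$$

Theorem 3.1 with $p=0$ gives $2v\in\partial\phi(d)$ for $v:=F'(x_0,d)$. So (C2) fails.

Since $T^2_K(x_0,sd)=s^2T^2_K(x_0,d)$ for $s>0$, we have $\phi(sd)=s^2\phi(d)$. Put $h=sd$ in (2.9). The two sides agree at $s=1$, and hence so do their derivatives in $s$. This gives $\langle v,d\rangle=\phi(d)$, so (C3) fails too. □

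**4. Quadratic growth of the gap function.** The regularized gap function of Auchmuty [1] and Fukushima [5], with the sign and localization used in [15], is

$$\gamma_\kappa(x):=-g(x,F(x)).$$

As $\gamma_\kappa(x_0)=0$, the *quadratic growth condition* of [15] asks for $\beta>0$ such that

$$g(x,F(x))\ge\beta\|x-x_0\|^2\quad\text{for all }x\in K\text{ near }x_0. \tag{4.1}$$

With the same $\kappa$, consider also the following condition.

(C1) For each $d\in C(x_0)\setminus\{0\}$, some $h\in C(x_0)$ satisfies

$$2\langle F'(x_0,d),d-h\rangle+\kappa\|d-h\|^2+\phi(h)<\phi(d).$$

THEOREM 4.1 (Shapiro [15, Theorem 3.1]). *Assume* (A1)–(A3). *For every $\kappa>\rho$ and every neighborhood $V\subset W$ of $x_0$, conditions* (C1), (C2) *and* (4.1) *are equivalent.*

PROOF. The inequality in (C1) is the negation of the one in (2.9), with $v=F'(x_0,d)$. Since $\phi=+\infty$ outside $C(x_0)$, conditions (C1) and (C2) are equivalent.

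Suppose that (4.1) fails. Then there are $x_k\in K$ with $t_k:=\|x_k-x_0\|\downarrow0$ and $g(x_k,F(x_k))=o(t_k^2)$. We may assume that $(x_k-x_0)/t_k\to d\ne0$. By (1.3) and Proposition 3.1, this $d$ violates (C2).

Conversely, assume (4.1), and let $2v\in\partial\phi(d)$ with $v=F'(x_0,d)$. Fix $\varepsilon>0$ and $t_k\downarrow0$. By Proposition 2.1(ii), there are $d_k\to d$ with $\phi_{t_k}(d_k)<\phi(d)+\varepsilon$ for large $k$. Write $F(x_0+t_kd_k)=y_0+t_kv_k$, so that $v_k\to v$. By (4.1) and (3.2), for large $k$ there is $h_k$ with $x_0+t_kh_k\in K\cap V$ and

$$2\beta\|d_k\|^2\le2\varepsilon+\phi(d)-\phi_{t_k}(h_k)+2\langle v_k,h_k-d_k\rangle-\kappa\|h_k-d_k\|^2.$$

Because $\kappa>\rho$, this inequality and (2.8) show that $h_k$ is bounded. For a cluster point $h$, Proposition 2.1(i) and (2.9) give

$$2\beta\|d\|^2\le2\varepsilon+\phi(d)-\phi(h)+2\langle v,h-d\rangle-\kappa\|h-d\|^2\le2\varepsilon.$$

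Since $\varepsilon$ is arbitrary, $d=0$. Thus (C2) holds. □

REMARK 4.1. In [15], condition (C1) asks for the existence of a suitable $\kappa$, and the theorem takes $\kappa$ large. By Theorem 4.1, all $\kappa>\rho$ give the same condition. Small values must indeed be excluded. Take $K=\{x\in\mathbb R^2:x_2\ge-x_1^2\}$, $F(x)=(-2x_1,-1)$ and $x_0=0$. Then $\phi(h)=-2h_1^2$ on $C(x_0)=\mathbb R\times\{0\}$, so (C1) holds for $\kappa<2$. Yet every boundary point of $K$ is a solution.

REMARK 4.2. Assumption (A3) was used only to prove (2.1). Therefore Theorems 3.1, 3.2 and 4.1 remain true with (A3) replaced by (2.1), which is the metric subregularity constraint qualification used in [10].

**5. Parameter dependent constraints.** Now let $G:\mathbb R^n\times U\to\mathbb R^m$ be of class $C^2$, and let $Q$ be closed and convex. In this section $\mathcal S(u)$ is the set of $x$ for which some $\lambda$ satisfies

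$$F(x,u)=D_xG(x,u)^*\lambda,\qquad\lambda\in N_Q(G(x,u)). \tag{5.1}$$

Put $K(u):=\{x:G(x,u)\in Q\}$. The earlier notation refers to $G(\cdot):=G(\cdot,u_0)$ and $K:=K(u_0)$. We assume (A3) and $x_0\in\mathcal S(u_0)$.

Since $D_xG(x,u)$ maps $T_{K(u)}(x)$ into $T_Q(G(x,u))$, relation (5.1) implies $F(x,u)\in N_{K(u)}(x)$. The proofs of Lemmas 2.1 and 2.2 do not use second order regularity, and they apply unchanged with $(x,u)$ near $(x_0,u_0)$ in place of $x$ near $x_0$. Thus (2.1)–(2.3) hold for $K(u)$, with $c$, $\alpha$ and $W=B(x_0,r)$ independent of $u$ near $u_0$. We define $\rho$ by this $\alpha$, and take the neighborhoods so small that $F$ and $G$ are Lipschitz on them.

THEOREM 5.1 (cf. [15, Theorem 5.1]). *In this setting, suppose that* (4.1) *holds for some $\kappa>\rho$ and some neighborhood $V\subset B(x_0,r/2)$ of $x_0$. Then $\|x-x_0\|=O(\|u-u_0\|^{1/2})$ for $x\in\mathcal S(u)$ with $(x,u)$ near $(x_0,u_0)$.*

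PROOF. Put $\delta:=\|u-u_0\|$. By the error bounds, $x$ is within $O(\delta)$ of some $\hat x\in K$. Likewise, each $\hat x'\in K\cap V$ is within $O(\delta)$ of some $x'\in K(u)\cap W$, uniformly in $\hat x'$. By (2.3) for $K(u)$,

$$\langle F(x,u),x'-x\rangle-\tfrac12\kappa\|x'-x\|^2\le0.$$

Replacing $(x,x',u)$ by $(\hat x,\hat x',u_0)$ changes the left-hand side by $O(\delta)$. Hence $\beta\|\hat x-x_0\|^2\le g(\hat x,F(\hat x))=O(\delta)$, and the assertion follows. □

Continuous differentiability of $F$, which [15] assumes for this result, was not needed.

Finally, let $\lambda_0$ satisfy (5.1) at $(x_0,u_0)$, and put $Q_0:=\{z\in Q:\langle\lambda_0,z-z_0\rangle=0\}$. Let $\xi$ be the function (2.6) formed with $(Q,z_0,\lambda_0)$ in place of $(K,x_0,y_0)$.

THEOREM 5.2 (Shapiro [15, Theorem 5.2]). *In the setting of this section, suppose that $Q$ is second order regular at $z_0$, that the strict constraint qualification $A\mathbb R^n+T_{Q_0}(z_0)=\mathbb R^m$ holds, and that no $d\ne0$ satisfies*

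$$0\in-2F'(x_0,d)+A^*\partial\xi(Ad)+2[D^2G(x_0)d]^*\lambda_0. \tag{5.2}$$

*Then $\mathcal S$ is locally upper Lipschitz at $u_0$ for $x_0$.*

PROOF. Otherwise take $x_k\in\mathcal S(u_k)$ as in (3.3), with multipliers $\lambda_k=\lambda_0+t_k\mu_k$. Then $z_k:=G(x_k,u_k)=z_0+t_kAd+o(t_k)$, and (5.1) gives

$$D_xG(x_k,u_k)^*\mu_k\to F'(x_0,d)-[D^2G(x_0)d]^*\lambda_0. \tag{5.3}$$

For $z\in Q_0$ we have $\langle\lambda_k,z-z_k\rangle\le0\le\langle\lambda_0,z-z_k\rangle$, so $\langle\mu_k,z-z_k\rangle\le0$. If $\|\mu_k\|\to\infty$ along a subsequence, a cluster point $\nu$ of $\mu_k/\|\mu_k\|$ along it would satisfy $\nu\in N_{Q_0}(z_0)$ and $A^*\nu=0$. This contradicts the strict constraint qualification.

We may therefore assume that $\mu_k\to\mu$. Proposition 3.1, applied to $Q$ with the identity as constraint mapping, gives $2\mu\in\partial\xi(Ad)$. By (5.3), the nonzero vector $d$ satisfies (5.2), a contradiction. □

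**References**

Section and statement numbers for [3], [6] and [10] refer to the arXiv versions.

[1] Auchmuty, G. 1989. Variational principles for variational inequalities. *Numer. Funct. Anal. Optim.* **10** 863–874.

[2] Bonnans, J. F., A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. Springer, New York.

[3] Christof, C., G. Wachsmuth. 2020. Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. *Appl. Math. Optim.* **81** 23–62. arXiv:1711.02720.

[4] Ding, C., E. Sarabi, S. Wang. 2026. Twice epi-differentiability of spectral functions and its applications. Preprint, arXiv:2602.05357.

[5] Fukushima, M. 1992. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Programming* **53** 99–110.

[6] Gfrerer, H., J. J. Ye, J. Zhou. 2022. Second-order optimality conditions for nonconvex set-constrained optimization problems. *Math. Oper. Res.* **47** 2344–2365. arXiv:1911.04076.

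[7] Ioffe, A. D. 1979. Regular points of Lipschitz functions. *Trans. Amer. Math. Soc.* **251** 61–69.

[8] King, A., R. T. Rockafellar. 1992. Sensitivity analysis for nonsmooth generalized equations. *Math. Programming* **55** 193–212.

[9] Levy, A. B., R. T. Rockafellar. 1994. Sensitivity analysis of solutions to generalized equations. *Trans. Amer. Math. Soc.* **345** 661–671.

[10] Mohammadi, A., B. S. Mordukhovich, M. E. Sarabi. 2021. Parabolic regularity in geometric variational analysis. *Trans. Amer. Math. Soc.* **374** 1711–1763. arXiv:1909.00241.

[11] Robinson, S. M. 1976. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.* **13** 497–513.

[12] Robinson, S. M. 1982. Generalized equations and their solutions, Part II: Applications to nonlinear programming. *Math. Programming Stud.* **19** 200–221.

[13] Rockafellar, R. T., R. J.-B. Wets. 1998. *Variational Analysis*. Springer, Berlin.

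[14] Shapiro, A. 1994. Existence and differentiability of metric projections in Hilbert spaces. *SIAM J. Optim.* **4** 130–141.

[15] Shapiro, A. 2005. Sensitivity analysis of parameterized variational inequalities. *Math. Oper. Res.* **30** 109–126.

[16] Vial, J.-P. 1983. Strong and weak convexity of sets and functions. *Math. Oper. Res.* **8** 231–259.
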